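\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}{Statement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\title{A Short Proof of the Non-Prevalence of Regularity Assumptions
in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

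\begin{document}
\maketitle

\begin{abstract}
Jiang, He, Hong, and Zhang proved that linear independence, strict
complementarity, and uniform second-order sufficiency are not prevalent when
they are required of a constrained lower-level problem at every upper-level
variable $x$. Their proof passes through three rigidity theorems and three
stability theorems. In this paper, we give a proof that needs none of the six.
In each of their counterexamples, the failure of regularity is a square system
of equations in which $x$ is one of the unknowns, and Brouwer's theorem keeps
this system solvable after perturbation. The same argument shows that
pointwise second-order sufficiency at every $x$ is not prevalent with two
upper-level variables, which answers a question they left open. We then derive
the six structural theorems from a single local statement, under weaker
hypotheses and without structural stability theory. A short proof of the
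companion result, that regularity at almost every $x$ is prevalent, completes
the picture.
\end{abstract}

\section{Introduction}\label{sec:intro}

In bilevel optimization, an objective $f(x,y)$ is minimized over
$x\in\X\subset\R^n$, while $y$ has to solve the lower-level problem
\[
 \min_{y\in\Y(x)}g(x,y),\qquad
 \Y(x):=\{y\in\R^m: h_i(x,y)\le0,\ i=1,\dots,k\}.
\]
Methods that differentiate the lower-level solution rely on three regularity
conditions. To state them, let $\nabla$ denote differentiation in $y$, let $A$
be the matrix with rows $\nabla h_i^\top$, and put $L:=g+\lambda^\top h$. The
active set is $J(x,y):=\{i:h_i(x,y)=0\}$. A KKT pair $(y,\lambda)$ satisfies
$\nabla L=0$, $h\le0\le\lambda$, and $\lambda_ih_i=0$ for all $i$. Its KKT
matrix is
$\left(\begin{smallmatrix}\nabla^2L&A_J^\top\\A_J&0\end{smallmatrix}\right)$,
where $A_J$ consists of the active rows of $A$.

\begin{definition}
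The \emph{linear independence constraint qualification} (LICQ) holds at a
feasible point if the rows of $A_J$ are independent. It holds at $x$ if it
holds throughout $\Y(x)$.
\end{definition}

\begin{definition}
The \emph{strict complementary slackness condition} (SCSC) holds at a KKT pair
if $\lambda_i>0$ for all active $i$. It holds at $x$ if it holds at all KKT
pairs at $x$.
\end{definition}

\begin{definition}
A direction $d$ is critical at a KKT pair if $\nabla h_i^\top d\le0$ for all
active $i$, with equality when $\lambda_i>0$. The \emph{second-order
sufficient condition} (SOSC) asks that $d^\top\nabla^2L\,d>0$ for all critical
$d\ne0$. It holds at $x$ if it holds at all local minimizers at $x$.
\emph{Uniform SOSC} asks for the bound $d^\top\nabla^2L\,d\ge\sigma\|d\|^2$ at
all local minimizers, with one $\sigma>0$ for all $x$.
\end{definition}

\begin{definition}[Prevalence]\label{def:prev}
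A property of smooth data $(g,h)$ is \emph{prevalent} if there is a
finite-dimensional space $P$ of smooth perturbations such that, for every
$(g,h)$, the data $(g,h)+p$ have the property for Lebesgue almost every
$p\in P$.
\end{definition}

This is the form in which \citet{JHHZ} use the notion of \citet{HSY}. They
compare two requirements.

\begin{statement}[``Every $x$'']\label{st:every}
LICQ and SCSC hold at all $x\in\X$, and uniform SOSC holds.
\end{statement}

\begin{statement}[``Almost every $x$'']\label{st:ae}
LICQ, SCSC, and SOSC hold at almost all $x\in\X$.
\end{statement}

Their main theorem is that Statement~\ref{st:every} is not prevalent, in a
strong sense: each of its three conditions fails on a whole $C^2$-neighborhood
of some problem. Statement~\ref{st:ae}, in contrast, is prevalent. For each
condition, their proof of non-prevalence finds a global invariant, shows that
regularity makes it independent of $x$ (rigidity), and shows that small
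perturbations do not change it (stability). A cutoff argument joins the two
steps. Yet the conclusion only asserts that a degeneracy occurs somewhere.
This suggests the following question.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\centering\itshape
\textbf{Question 1:} Can the degeneracy be found directly, without global
invariants?}}
\end{center}

It can, and Section~\ref{sec:every} contains the whole proof. Since the
rigidity and stability theorems are of interest in themselves, we also ask:

\begin{center}
\fbox{\parbox{0.92\linewidth}{\centering\itshape
\textbf{Question 2:} Do rigidity and stability need separate proofs?}}
\end{center}

They do not. Once the parameter may range over any topological space, a
perturbation is just another parameter (Section~\ref{sec:rigid}).

\subsection{Related work}

\noindent\textbf{Non-Prevalence in Bilevel Optimization:}
The closest work is \citet{JHHZ}. Theorems~\ref{thm:main} and~\ref{thm:ae},
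Counterexamples~\ref{ce:vertex}--\ref{ce:sosc}, and
Corollaries~\ref{cor:rigid} and~\ref{cor:stab} are their results, up to the
weakening of hypotheses noted below. Their treatment of LICQ quotes a
one-parameter diffeomorphism theorem, a structural stability theorem, and the
density of nondegenerate functions from \citet{JJT00}. Their stability theorem
for minimizers tracks every KKT pair through a five-step perturbation
analysis. For unconstrained lower levels, \citet[Example~3.5 and
Proposition~3.6]{BLPV} and \citet[Example~2.1]{JLBHZ} had shown that the Morse
property at every $x$ is not dense. They too compare counts of critical points
at two values of $x$.

\medskip
\noindent\textbf{Degeneracy in Parametric Optimization:}
Degenerate points of generic one-parameter families were classified by
\citet{JJT86}; see \citet{HHT} for constraint systems with up to four
parameters. The principle that a transversal degeneracy survives perturbation
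is standard in singularity theory, and Section~\ref{sec:every} is a
topological form of it. Brouwer's theorem lets us do without bounds on third
derivatives or on derivatives in $x$. It also covers
Counterexample~\ref{ce:sosc}, where transversality fails. The family in
Counterexample~\ref{ce:cusp} is the classical cusp.

\medskip
\noindent\textbf{Other Borrowed Tools:}
The matrix $G$ and the multiplier formula in Section~\ref{sec:rigid} come from
the exact penalty literature \citep{GP}. Moving one fiber onto another by a
flow is the method of Ehresmann's fibration theorem, and local continuation of
a nondegenerate minimizer is classical \citep{Fiacco}. Section~\ref{sec:ae}
follows the Sard argument of \citet{SR}, with the Fubini step used in
\citet{JLBHZ,JHHZ}. We apply it to the map of \citet{Kojima}, made
differentiable by taking powers as in \citet{ZG}.

\subsection{Contributions}

\begin{itemize}
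\item We prove non-prevalence (Theorem~\ref{thm:main}) for the same four
counterexamples and the same perturbations as \citet{JHHZ}. The proof consists
of one application of Brouwer's theorem and one Jacobian for each example. It
needs the perturbation to be small only near one point.

\item We show that pointwise SOSC at every $x$ is not prevalent for $n=2$
(Counterexample~\ref{ce:cusp}). Its prevalence was left open in
\citet[Section~4.4]{JHHZ}.

\item We obtain their six rigidity and stability theorems from
Theorem~\ref{thm:local}. The upper-level set need only be connected,
finiteness of the set of local minimizers becomes a conclusion, and no cutoff
or outer compact set is used.

\item We prove their three prevalence theorems together
(Theorem~\ref{thm:ae}), without enumerating active sets.
\end{itemize}

We use only textbook results, which are stated in Appendix~\ref{app:aux}. We
do not revisit the consequences for solution branches and hypergradients in
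Section~4 of their paper.

\section{Non-Prevalence: ``Every-$x$'' Case}\label{sec:every}

\subsection{Perturbation setup and main theorem}

A perturbation $p=(s,r)$ replaces the data by $\wt g=g+s$ and $\wt h=h+r$. A
tilde marks any object built from these. For compact $Q\subset\X\times\R^m$,
let $\|p\|_{\ell,Q}$ be the largest absolute value on $Q$ of the components of
$p$ and of their partial derivatives in $y$ of order at most $\ell$.

\begin{theorem}[Non-prevalence]\label{thm:main}
For each of LICQ, SCSC, and uniform SOSC, there are a smooth problem, a
compact set $Q$, and $\epsilon>0$ such that no $C^2$ perturbation with
$\|p\|_{2,Q}\le\epsilon$ makes that condition hold on all of $\X$. For LICQ
and SCSC, the objective is strongly convex and the constraints are convex. For
SCSC and uniform SOSC, the constraints do not depend on $x$, and the problem
satisfies the earlier conditions of the list at every $x$.

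Consequently, none of the three ``every-$x$'' conditions is prevalent, and
neither is Statement~\ref{st:every}.
\end{theorem}

The last sentence follows from the first. In any finite-dimensional space $P$,
the set $\{\|p\|_{2,Q}\le\epsilon\}$ is a neighborhood of $0$, so it has
positive measure. The rest is proved by
Counterexamples~\ref{ce:vertex}--\ref{ce:sosc}, using a well-known consequence
of Brouwer's theorem.

\begin{lemma}[Persistence of a zero]\label{lem:zero}
Let $F$ be a homeomorphism from an open set $U\subset\R^d$ onto a neighborhood
of $0$ in $\R^d$. There is $\delta>0$ such that every continuous
$\wt F:U\to\R^d$ with $\sup_U\|\wt F-F\|\le\delta$ has a zero in $U$.
\end{lemma}

\begin{proof}
Take a closed ball $B\subset F(U)$ with center $0$ and radius $\delta$. The
map $w\mapsto w-\wt F(F^{-1}(w))$ sends $B$ continuously into itself, so it
has a fixed point $w$. Then $\wt F(F^{-1}(w))=0$.
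\end{proof}

By the inverse function theorem, the lemma applies on every small open
neighborhood of a zero at which $dF$ is invertible.

In each example we name a point $(x_0,y_0)$, and $Q$ may be any compact
neighborhood of it. We choose $U$ so small that $(x,y)$ stays in $Q$ and the
constraints inactive at $(x_0,y_0)$ stay below a negative constant. They then
remain inactive after a small perturbation. The map $F$ is a continuous
expression in the unknowns and the $y$-derivatives of the data of order at
most two, and $\wt F$ is the same expression in the perturbed data. Hence
$\wt F$ is continuous, and $\wt F\to F$ uniformly on $U$ as
$\|p\|_{2,Q}\to0$.

\subsection{Non-prevalence of LICQ}

In both examples the objective is arbitrary. For definiteness, take
$g=(y_1-1)^2+(y_2-1)^2$.

\begin{counterexample}[{\citealp[Counterexample~2.3]{JHHZ}}]\label{ce:vertex}
Let $\X=[-1,1]$ and
\[
 h=(y_1,\ -y_1-2,\ y_2,\ -y_2-2,\ y_1+y_2+x).
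\]
The map $F(x,y):=(h_1,h_3,h_5)=(y_1,\,y_2,\,y_1+y_2+x)$ is a linear
isomorphism of $\R^3$. By Lemma~\ref{lem:zero}, $\wt F$ has a zero near
$(x_0,y_0)=0$. This is a feasible point in $\R^2$ with three active
constraints, so LICQ fails.

The failure occurs at the minimizer. Indeed, $-\nabla\wt g\approx(2,2)$ is a
positive combination of $\nabla\wt h_1\approx(1,0)$ and
$\nabla\wt h_3\approx(0,1)$ at this point, and the resulting Lagrangian is
strongly convex in $y$ on any convex region where $p$ is $C^2$-small.
\end{counterexample}

\begin{counterexample}[{\citealp[Counterexample~2.4]{JHHZ}}]\label{ce:tangent}
Let $\X=[1,2]$, $h_1=y_1^2+y_2^2-1$, and $h_2=y_1^2+y_2^2/x^2-\frac12$. The
map
\[
 F(x,y):=(h_1,\ h_2,\ \det A)=\bigl(h_1,\ h_2,\ 4y_1y_2(x^{-2}-1)\bigr)
\]
vanishes at $x_0=\sqrt2$, $y_0=(0,1)$. There
$dF=(2\,dy_2,\ dy_2-dx/\sqrt2,\ -2\,dy_1)$ is invertible, so $\wt F$ has a
zero. At that zero both constraints are active and their gradients are
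dependent. Thus LICQ fails.
\end{counterexample}

\subsection{Non-prevalence of SCSC}

\begin{counterexample}[{\citealp[Counterexample~2.7]{JHHZ}}]\label{ce:scsc}
Let $\X=[0,2]$, $g=(y_1-x)^2+y_2^2$, and $h=y_1^2+y_2^2-1$. LICQ holds at
every $x$. The map
\[
 F(x,y):=(\nabla g,\ h)=(2y_1-2x,\ 2y_2,\ y_1^2+y_2^2-1)
\]
vanishes at $x_0=1$, $y_0=(1,0)$. There $dF=2(dy_1-dx,\ dy_2,\ dy_1)$ is
invertible, so $\wt F$ has a zero. That zero is a KKT point whose active
constraint has multiplier $0$. Thus SCSC fails.
\end{counterexample}

\subsection{Non-prevalence of uniform SOSC}

A degenerate KKT point need not be a local minimizer, so finding one would not
be enough. We solve instead for a KKT point with a prescribed small
\emph{positive} curvature.

\begin{counterexample}[{\citealp[Counterexample~2.10]{JHHZ}}]\label{ce:sosc}
Let $\X=[0,1]$ and
\[
 g=(y_1+1)^2+0.1\,xy_2^4+(1-6x)y_2^2,\qquad
 h=(-y_1,\ y_1-2,\ y_2-6,\ -y_2-6).
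\]
Write $\partial_j=\partial/\partial y_j$. The feasible set is a box, so LICQ
holds. SCSC holds because $\partial_1g\ge2$ on the box and
$|\partial_2g|=12+14.4x>0$ at $y_2=\pm6$.

Let $L=g+\lambda h_1$ with $\lambda\in\R$. Define the unit tangent and the
curvature along it by
\[
 \tau:=(\partial_2h_1,-\partial_1h_1)/\|\nabla h_1\|,\qquad
 q:=\tau^\top\nabla^2L\,\tau.
\]
The map
\begin{align*}
 F(x,y,\lambda)&:=(h_1,\ \partial_1L,\ y_2q-\partial_2L,\ q)\\
 &\phantom{:}=(-y_1,\ 2y_1+2-\lambda,\ 0.8\,xy_2^3,\ 1.2\,xy_2^2+2-12x)
\end{align*}
vanishes at $x_0=\frac16$, $y_0=0$, $\lambda_0=2$. Replacing its third
component by the real cube root gives a smooth map whose differential at this
point,
\[
 \bigl(-dy_1,\ 2\,dy_1-d\lambda,\ (2/15)^{1/3}dy_2,\ -12\,dx\bigr),
\]
is invertible. Since cubing is a homeomorphism of $\R$,
Lemma~\ref{lem:zero} applies to $F$ on a small neighborhood $U$ on which
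$\lambda>0$. Hence there is $\epsilon\in(0,1)$ such that, whenever
$\|p\|_{2,Q}\le\epsilon$ and $0<\sigma\le\epsilon$, the map
\[
 \bigl(\wt h_1,\ \partial_1\wt L,\
 y_2(\wt q-\sigma)-\partial_2\wt L,\ \wt q-\sigma\bigr)
\]
has a zero in $U$. At that zero, $\wt h_1=0$, $\nabla\wt L=0$, $\lambda>0$,
and $\wt q=\sigma$. It is therefore a KKT pair satisfying LICQ and SCSC, and
its critical directions are the multiples of $\wt\tau$. As $\sigma>0$, it is a
local minimizer, with curvature exactly $\sigma$. For a fixed $p$ we may take
$\sigma$ arbitrarily small, so uniform SOSC fails.
\end{counterexample}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Non-prevalence of pointwise SOSC}

A second upper-level variable lets us impose one more equation.

\begin{counterexample}\label{ce:cusp}
Let $\X=[-1,1]^2$, $m=1$, $g=y^4+x_1y^2+x_2y$, and $h=y^2-1$. The map
\[
 F(x,y):=(\partial_yg,\ \partial_y^2g,\ \partial_y^3g)
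 =(4y^3+2x_1y+x_2,\ 12y^2+2x_1,\ 24y)
\]
vanishes at the origin, where $dF=(dx_2,\ 2\,dx_1,\ 24\,dy)$ is invertible.
Let $p$ be smooth with $\|p\|_{4,Q}$ small. Lemma~\ref{lem:zero} gives a point
with $\wt h<0$ at which the first three $y$-derivatives of $\wt g$ vanish,
while the fourth is close to $24$. This is a strict local minimizer with zero
Hessian, so SOSC fails there.
\end{counterexample}

These perturbations fill a neighborhood of $0$ in every finite-dimensional
space $P$. So the property ``SOSC holds at every $x$'' is not prevalent in the
sense of Definition~\ref{def:prev}. We make no such claim for $n=1$, or for
perturbations that are small only in $C^2$.

\section{Rigidity and Stability}\label{sec:rigid}

We now turn to the structural theorems, which Section~\ref{sec:every} did not
need. We allow a general parameter space.

\begin{assumption}\label{as:top}
$\X$ is a topological space and $K\subset\R^m$ is compact. The functions
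$g(x,\cdot)$ and $h(x,\cdot)$ are $C^2$. They and their first two derivatives
in $y$ are continuous on $\X\times K$.
\end{assumption}

Put $\Y_K(x):=\Y(x)\cap K$ and $S_J(x):=\{y\in\Y_K(x):J(x,y)=J\}$. The strata
are the connected components of the sets $S_J(x)$. Let $N_J(x)$ be the number
of local minimizers in $S_J(x)$. In the next theorem, all conditions concern
only points of $K$; the set $K$ is not an added constraint.

We call $\Y_K(x)$ and $\Y_K(x')$ \emph{equivalent} if a diffeomorphism between
open neighborhoods of them maps $S_J(x)$ onto $S_J(x')$ for every $J$. Such a
map preserves the stratification. The diffeomorphisms below are $C^\infty$
when the constraints are $C^\infty$ in $y$, and $C^1$ when they are only
$C^2$.

\begin{theorem}[Local constancy]\label{thm:local}
Suppose Assumption~\ref{as:top} holds, $\Y_K(\bar x)\subset\inte K$, and LICQ
holds at $\bar x$. Then $\bar x$ has a neighborhood $W$ with the following
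properties.
\begin{enumerate}
\item[(i)] For $x\in W$, the set $\Y_K(x)$ lies in $\inte K$, satisfies LICQ,
and is equivalent to $\Y_K(\bar x)$.
\item[(ii)] If SCSC holds at $\bar x$, then it holds on $W$, and $J(x,y)$ is
locally constant on the set of KKT points $(x,y)\in W\times K$.
\item[(iii)] Suppose SCSC holds at $\bar x$, and either \emph{(a)} uniform
SOSC holds, or \emph{(b)} the KKT matrix is nonsingular at every KKT pair at
$\bar x$. Then $N_J(x)=N_J(\bar x)<\infty$ for all $x\in W$ and all $J$.
\end{enumerate}
\end{theorem}

The proof rests on the matrix
\begin{equation}\label{eq:G}
 G:=AA^\top+\diag(h_1^2,\dots,h_k^2),
\end{equation}
which is invertible at a feasible point exactly when LICQ holds there. It
gives an explicit flow, $\dot y=-A^\top G^{-1}\partial_th$, that preserves the
sign of every constraint as $h$ is deformed. It also gives the multiplier as
the continuous function $-G^{-1}A\nabla g$, so no estimates on multipliers are
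needed. The full proof is in Appendix~\ref{app:local}.

\begin{corollary}[Rigidity; {\citealp[Theorems~2.1, 2.5, 2.8]{JHHZ}}]
\label{cor:rigid}
Let the data be smooth, $\X\subset\R^n$ connected, and $\Y(x)$ uniformly
bounded. Suppose LICQ holds at every $x$.
\begin{enumerate}
\item[(i)] Any two of the sets $\Y(x)$ are equivalent.
\item[(ii)] If SCSC holds at every $x$, then the active set is constant along
every continuous family of KKT points $y^*(x)$, $x\in\X$.
\item[(iii)] If uniform SOSC holds as well, then every $N_J$ is finite and
constant on $\X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $K$ be a closed ball containing all $\Y(x)$ in its interior. By
Theorem~\ref{thm:local}, the equivalence class of $\Y(x)$, the set
$J(x,y^*(x))$, and the number $N_J(x)$ are locally constant. Since $\X$ is
connected, they are constant.
\end{proof}

\begin{corollary}[Stability; {\citealp[Theorems~2.2, 2.9, 2.6]{JHHZ}}]
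\label{cor:stab}
Let the data be smooth. Fix an $x$ at which LICQ holds and a compact $K$ with
$\emptyset\ne\Y(x)\subset\inte K$. There is $\epsilon>0$ such that the
following hold for all $C^2$ perturbations with
$\|p\|_{2,\{x\}\times K}\le\epsilon$.
\begin{enumerate}
\item[(i)] The set $\wt\Y(x)\cap K$ is equivalent to $\Y(x)$.
\item[(ii)] If SCSC holds at $x$ and all KKT matrices at $x$ are nonsingular,
then $\wt N_J(x)=N_J(x)$ for all $J$.
\item[(iii)] If SCSC holds at $x$, $g(x,\cdot)$ is strongly convex, and each
$h_i(x,\cdot)$ is convex, then $\wt g(x,\cdot)$ has a unique minimizer on
$\wt\Y(x)\cap K$. Its active set is that of the original minimizer.
\end{enumerate}
\end{corollary}

\begin{proof}
Take as parameter space the space of all $C^2$ perturbations, with the
topology of the seminorm $\|\cdot\|_{2,\{x\}\times K}$.
Assumption~\ref{as:top} holds, and Theorem~\ref{thm:local} at $p=0$ gives (i)
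and (ii).

In (iii), the only KKT point of the original problem is its minimizer. There
$\nabla^2L\succ0$, so the KKT matrix is nonsingular by Lemma~\ref{lem:R}. By
(ii), the perturbed problem has exactly one local minimizer in $K$, with the
same active set. The set $\wt\Y(x)\cap K$ is nonempty, compact, and contained
in $\inte K$. So $\wt g$ attains its minimum on it, and can do so only at that
local minimizer.
\end{proof}

\begin{remark}
Apply Theorem~\ref{thm:local}(i) and (ii) with the parameter $(x,p)$. When
$\X$ is compact, this shows that LICQ at every $x$, alone or together with
SCSC, persists in $K$ for small $\|p\|_{2,\X\times K}$. Thus in
Counterexamples~\ref{ce:scsc} and~\ref{ce:sosc} the earlier conditions also
survive the perturbation.
\end{remark}

\section{Prevalence: ``Almost-Every-$x$'' Case}\label{sec:ae}

Here the perturbations are $\wt g=g+b^\top y$ and $\wt h=h+a$, with
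$(b,a)\in\R^m\times\R^k$.

\begin{theorem}[Prevalence; {\citealp[Theorems~3.1--3.3]{JHHZ}}]\label{thm:ae}
Let $\X\subset\R^n$ be Lebesgue measurable, and let the data be smooth on an
open neighborhood of $\X\times\R^m$. For almost every $(b,a)$, the perturbed
problem satisfies LICQ, SCSC, and SOSC, and all its KKT matrices are
nonsingular, at almost every $x\in\X$. Hence Statement~\ref{st:ae} is
prevalent.
\end{theorem}

In particular, the conclusion holds with probability one when $(b,a)$ is
uniform on $[0,\nu]^{m+k}$, for any $\nu>0$. The Slater condition of
\citet{JHHZ} serves only to keep the feasible sets nonempty. The idea is to
write slacks and multipliers as squares. Every failure of regularity then
becomes a critical value of one of two maps, and Sard's theorem applies. The
full proof is in Appendix~\ref{app:ae}.

\section{Conclusion}

The non-prevalence of ``every-$x$'' regularity is a local fact. Treating $x$
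as an unknown supplies the extra variable needed to solve for a degeneracy,
and Brouwer's theorem makes the solution persist. With a second variable, the
same reasoning rules out pointwise SOSC. Rigidity and stability are not needed
for these conclusions, and they are themselves one local theorem, read in two
parameter spaces.

\appendix
\section*{Appendix}

\section{Auxiliary Results}\label{app:aux}

Besides the inverse function theorem and Fubini's theorem, we use the
following standard facts. Section~\ref{sec:every} needs only the first two.

\paragraph{Brouwer's theorem.}
A continuous map of a closed ball in $\R^d$ into itself has a fixed point.

\paragraph{Optimality conditions.}
A local minimizer satisfying LICQ is a KKT point, and
$d^\top\nabla^2L\,d\ge0$ for its critical directions $d$. A KKT point
satisfying SOSC is a strict local minimizer
\citep[Theorems~12.1, 12.5, 12.6]{NW}.

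\paragraph{Tube lemma.}
Let $C$ be compact. If a closed subset of $\X\times C$ misses
$\{\bar x\}\times C$, then it misses $\{x\}\times C$ for all $x$ near
$\bar x$.

\paragraph{Flows.}
Let $v(t,y)$ be $C^\ell$, $1\le\ell\le\infty$, on an open set
$\Omega\subset\R\times\R^m$. The graph of a maximal solution of
$\dot y=v(t,y)$ leaves every compact subset of $\Omega$ in both time
directions. The solution map from one time to another is a $C^\ell$
diffeomorphism between open sets.

\paragraph{Implicit function theorem.}
Let $\Phi(x,z)\in\R^d$ and $D_z\Phi$ be continuous near
$(\bar x,\bar z)\in\X\times\R^d$. Suppose $\Phi(\bar x,\bar z)=0$ and
$T:=D_z\Phi(\bar x,\bar z)$ is invertible. Then there is a ball $B$ about
$\bar z$ in which $\Phi(x,\cdot)$ has exactly one zero $z(x)$ for all $x$ near
$\bar x$, and $z(x)\to\bar z$ as $x\to\bar x$. The usual proof works for any
topological space $\X$: the map $z\mapsto z-T^{-1}\Phi(x,z)$ is a contraction
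of any given small closed ball about $\bar z$ once $x$ is near $\bar x$.

\paragraph{Sard's theorem.}
The critical values of a $C^\ell$ map from an open subset of $\R^d$ to $\R^e$
form a null set if $\ell\ge\max\{1,d-e+1\}$.

\medskip
It is convenient to express the second-order conditions by one matrix.

\begin{lemma}\label{lem:R}
At a KKT pair satisfying LICQ and SCSC, with active set $J$, put
\[
 \Pi:=I-A_J^\top(A_JA_J^\top)^{-1}A_J,\qquad
 R:=\Pi\,\nabla^2L\,\Pi+I-\Pi,
\]
where $\Pi=I$ if $J=\emptyset$. Then SOSC is equivalent to $R\succ0$. At a
local minimizer, $R\succeq0$, and uniform SOSC gives
$R\succeq\min\{\sigma,1\}I$. The KKT matrix is singular if and only if $R$ is.
\end{lemma}

\begin{proof}
By SCSC, the critical directions form the subspace $\ker A_J$, and $\Pi$ is
the orthogonal projector onto it. The matrix $R$ represents the form
$\nabla^2L$ on this subspace and is the identity on its orthogonal complement.
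This gives the claims on definiteness. Next, $Rd=0$ means that $A_Jd=0$ and
$\nabla^2L\,d+A_J^\top u=0$ for some $u$. These equations say that $(d,u)$
lies in the kernel of the KKT matrix. By LICQ, $d=0$ forces $u=0$, which
proves the last claim.
\end{proof}

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

By \eqref{eq:G}, $u^\top Gu=\|A^\top u\|^2+\sum_ih_i^2u_i^2$. This vanishes
exactly when $u$ is supported on the active set and $A^\top u=0$. Hence LICQ
at a feasible point is equivalent to $\det G\ne0$.

\paragraph{Step 1 (The feasible set):}
For $x\in\X$, put $r:=h(x,\cdot)-h(\bar x,\cdot)$ and
$h^t:=h(\bar x,\cdot)+tr$, and form $A^t$ and $G^t$ from $h^t$. Consider the
triples $(x,t,y)\in\X\times[0,1]\times K$ with $h^t(y)\le0$ for which
$y\in\partial K$ or $\det G^t(y)=0$. They form a closed set with no point over
$\bar x$. By the tube lemma, it has no point over some neighborhood $W$ of
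$\bar x$. Taking $t=1$ gives the first two claims of (i).

Fix $x\in W$. The compact set $Z:=\{(t,y)\in[0,1]\times K:h^t(y)\le0\}$ lies
in the open set $\Omega:=\{(t,y)\in\R\times\inte K:\det G^t(y)\ne0\}$. On
$\Omega$ consider the equation
\[
 \dot y=-(A^t)^\top w,\qquad w:=(G^t)^{-1}r.
\]
Its right side is $C^1$, and is $C^\infty$ for smooth constraints. Along a
solution,
\[
 \frac{d}{dt}\,h^t_i(y(t))=\bigl(r-A^t(A^t)^\top w\bigr)_i
 =(h^t_iw_i)\,h^t_i .
\]
Thus $h_i^t(y(t))$ is its initial value times $\exp\int h_i^tw_i\,dt$, and its
sign ($-$, $0$, or $+$) never changes. A solution through a point of $Z$
therefore stays in $Z$ while $t\in[0,1]$. As $Z$ is compact, it exists on all
of $[0,1]$. The solution map from time $0$ to time $1$ sends each
$S_J(\bar x)$ into $S_J(x)$, and its inverse sends $S_J(x)$ into
$S_J(\bar x)$. This proves (i).

\paragraph{Step 2 (The active set):}
The function $\Lambda:=-G^{-1}A\nabla g$ is continuous on the closed set of
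feasible points in $W\times K$. At a KKT pair, complementarity and
stationarity give $G\lambda=AA^\top\lambda=-A\nabla g$, so $\lambda=\Lambda$.
Hence the set of KKT points,
\[
 \Sigma=\{(x,y)\in W\times K:\ h\le0\le\Lambda,\
 \Lambda^\top h=0,\ \nabla g+A^\top\Lambda=0\},
\]
is closed in $W\times K$. On $\Sigma$, SCSC says that none of the continuous
functions $\Lambda_i+h_i$ vanishes. By the tube lemma, we can shrink $W$ so
that this holds on all of $\Sigma$. Then $J(x,y)=\{i:\Lambda_i+h_i>0\}$ is
locally constant on $\Sigma$. This proves (ii).

\paragraph{Step 3 (The local minimizers):}
Let $M\subset\Sigma$ be the set of $(x,y)\in W\times K$ such that $y$ is a
local minimizer at $x$. Take a point $(\bar x,\bar y)$ of its closure
$\overline M\subset\Sigma$, with active set $J$. By Step~2, the matrix $R$ of
Lemma~\ref{lem:R} is continuous on $\Sigma$. Passing to the limit from $M$
gives $R(\bar x,\bar y)\succeq\min\{\sigma,1\}I$ in case (a). In case (b), it
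gives $R(\bar x,\bar y)\succeq0$, and this matrix is nonsingular. So
$R(\bar x,\bar y)\succ0$ in both cases. Consequently $(\bar x,\bar y)$ and all
points of $\Sigma$ near it are local minimizers with active set $J$.

Apply the implicit function theorem to
\[
 \Phi(x,y,\lambda_J):=(\nabla g+A_J^\top\lambda_J,\ h_J).
\]
Its Jacobian in $(y,\lambda_J)$ at $(\bar x,\bar y,\Lambda_J(\bar x,\bar y))$
is the KKT matrix, which is nonsingular. For $x$ near $\bar x$, the resulting
zero is a KKT pair, because $\lambda_J>0$ and $h_i<0$ for $i\notin J$ remain
true. Conversely, a KKT point $(x,y)$ near $(\bar x,\bar y)$ gives a zero
$(y,\Lambda_J(x,y))$ in the ball of uniqueness, by continuity of $\Lambda$. We
have shown:
\begin{quote}
$(*)$ Every small enough open neighborhood $V$ of $\bar y$ contains exactly
one local minimizer for each $x$ near $\bar x$, and its active set is $J$.
\end{quote}
The fiber of $\overline M$ over $\bar x$ is compact and consists of local
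minimizers, each isolated by $(*)$. It is therefore finite. Choose disjoint
neighborhoods $V_1,\dots,V_l$ of its points as in $(*)$. The closed set
$\overline M\setminus(W\times\bigcup_jV_j)$ has no point over $\bar x$. By the
tube lemma, for $x$ near $\bar x$ every local minimizer in $K$ lies in some
$V_j$. Together with $(*)$, this proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

Let $O\supset\X\times\R^m$ be the open set on which the data are smooth. For
$(x,y)\in O$ and $u\in\R^k$, put $u_i^\pm:=\max\{\pm u_i,0\}$ and
\[
 H_x(y,u):=(h_i+u_i^2)_{i\le k},\qquad
 \Psi_x(y,u):=\Bigl(\nabla g+\sum_i(u_i^+)^2\nabla h_i,\
 \bigl(h_i+(u_i^-)^2\bigr)_{i\le k}\Bigr).
\]
The map $H_x$ is smooth, and $\Psi_x$ is $C^1$ between spaces of equal
dimension, so Sard's theorem applies to both. Let $E$ be the set of $(x,b,a)$
such that $-a$ is a critical value of $H_x$ or $-(b,a)$ is a critical value of
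$\Psi_x$. The critical points $(x,y,u)$ form closed subsets of $O\times\R^k$.
Hence $E$ is a countable union of compact sets, and is measurable. Its section
at each $x$ is null. By Fubini's theorem, so is its section at almost every
$(b,a)$. It remains to check the conditions when $x\in\X$ and
$(x,b,a)\notin E$.

\emph{LICQ.} For feasible $y$, take $u_i=(-\wt h_i)^{1/2}$. Then
$H_x(y,u)=-a$, so the rows of $DH_x=[\,A\ \ 2\diag(u)\,]$ are independent. The
active rows are $(\nabla h_i^\top,0)$, which gives LICQ.

\emph{SCSC.} For a KKT pair, take $u_i=\lambda_i^{1/2}-(-\wt h_i)^{1/2}$. Then
$\Psi_x(y,u)=-(b,a)$, so $D\Psi_x$ is invertible. Its $u_i$-column is
$(2u_i^+\nabla h_i,\,-2u_i^-e_i)$, where $e_i$ is the $i$th unit vector. Hence
$u_i\ne0$ for all $i$, which is SCSC.

\emph{SOSC.} For inactive $i$, the $u_i$-column has a single nonzero entry.
Expanding $\det D\Psi_x$ along these columns leaves the KKT matrix, with its
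multiplier columns scaled by $2u_i$. So the KKT matrix is nonsingular. At a
local minimizer, the matrix $R$ of Lemma~\ref{lem:R} is then positive
semidefinite and nonsingular, and SOSC follows. \qed

\end{document}
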